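# False Alarm and False Negative Bounds for the Forgetting χ² Attack Detector in Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the χ² CUSUM detector used with constrained attack-resilient estimation (CARE). It accumulates normalized estimates of a $p$-dimensional attack with forgetting rate $\phi$, and compares the sum with $\chi^2_p(\alpha)/(1-\phi)$. The estimates are correlated in time, so it is unclear whether $\alpha$ is a significance level. For linear Gaussian systems filtered without state projection, we prove that the false alarm probability is at most $\alpha$ for every system and every $\phi$ if and only if $\alpha\le\alpha_p$. The critical levels are explicit and increasing, with $\alpha_1\approx0.215$ and $\alpha_2\approx0.273$. The guarantee survives projection of the attack estimate onto a convex set containing zero, provided the unprojected covariance is used. For unprojected estimates and deterministic attacks, we also show that the false negative probability is at most that of a single χ² test with the same average attack energy and normalized threshold. This requires the energy to be at least the threshold minus $\max(p-2,0)$, a condition that cannot be weakened by 2. Both results follow from extremal inequalities for Gaussian quadratic forms.

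## 1. Introduction

Attack detectors for cyber-physical systems rarely act on one sample. They accumulate evidence, and their thresholds are usually computed for independent residuals. Attack-resilient estimators do not produce such residuals. For the scalar system $x_{k+1}=x_k+d_k+w_k$, $y_k=x_k+v_k$, the unbiased attack estimate is $y_{k+1}-y_k$, so consecutive errors share a noise term. Hidden slow modes can make the correlation almost perfect.

Wan, Kim, Hovakimyan and Voulgaris [1] analyze CARE with a single-sample χ² test. In their example they use a discounted sum instead, and obtain its threshold by summing the discounted single-sample thresholds. Quantiles are not subadditive in general. We ask whether this step preserves the two error rates of the test, whatever the plant.

**Related work.** Windowed χ² and CUSUM detectors have been tuned for independent residuals in [2,3]. Under unrestricted dependence, averaging loses the level: for $p=2$ our statistic corresponds to a weighted geometric mean of p-values, which can require a correction factor approaching $e$ [4].

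The closest result is that of Székely and Bakirov [5], who found the extremal tails of a central Gaussian quadratic form with a given mean. It contains the case $p=1$ of our Theorem 4. Convex combinations of i.i.d. gamma variables, which cover independent samples, are treated in [6,7]. Hallman [8] considers central forms with given trace and bounded largest eigenvalue, and compares them on an implicitly defined tail region. The perturbation method in Section 4.1, based on added exponential variables and unimodality, comes from [5,6]. To our knowledge, the exact envelope for $p\ge2$ and the noncentral inequality are new.

**Contributions.** The following hold in the linear Gaussian model of Section 2.

- *i)* We find the worst false alarm probability over all systems and forgetting rates, for every $p$ and $\alpha$.
- *ii)* For $\alpha\le\alpha_p$, the threshold of [1] is the smallest one that has level $\alpha$ for all systems and times.
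- *iii)* We prove that the noncentral χ² law has the heaviest lower tail among the quadratic forms that arise, up to $\min(p,2)$ below their common mean.
- *iv)* We deduce a false negative bound for unprojected estimates, and determine its range of validity up to an additive 2.

**Paper organization.** Section 2 gives the model and Section 3 reduces the detector to a quadratic form. Section 4 proves the bounds and their tightness. Section 5 gives an example and Section 6 concludes. The cited theorems are stated in the Appendix.

## 2. Preliminaries

**Notations.** We write $\chi^2_{\kappa,\nu}$ for a noncentral χ² variable with $\kappa\ge0$ degrees of freedom and noncentrality $\nu$. Its density, for $\kappa>0$, is $f_{\kappa,\nu}$, and $\chi^2_\kappa=\chi^2_{\kappa,0}$. In Section 4, summands are independent unless indexed by time. The *exponent* of $X\ge0$ is $L_X(s)=-\log\mathbb E[e^{-sX}]$. With $\zeta=1+2s$, the exponent of $\chi^2_{\kappa,\nu}$ is $\frac\kappa2\log\zeta+\nu s/\zeta$. We put $\ell_a=(1+2as)^{-1}$, the Laplace transform of $a\chi^2_2$.

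**χ² test for detection.** For $\alpha\in(0,1)$, the threshold $\tau=\chi^2_p(\alpha)$ is defined by $\mathbb P(\chi^2_p>\tau)=\alpha$. The single-sample test misses an attack of normalized energy $\nu$ with probability $\mathbb P(\chi^2_{p,\nu}\le\tau)$.

**Problem formulation.** Consider

$$\mathbf x_{k+1}=\mathbf A_k\mathbf x_k+\mathbf B_k\mathbf u_k+\mathbf G_k\mathbf d_k+\mathbf w_k,\qquad \mathbf y_k=\mathbf C_k\mathbf x_k+\mathbf v_k. \tag{1}$$

The attack $\mathbf d_k\in\mathbb R^p$ is deterministic and unknown, and $\operatorname{rank}(\mathbf C_{k+1}\mathbf G_k)=p\ge1$. The initial state and the zero-mean white noises are independent and Gaussian, and $\mathbf v_k$ has positive definite covariance.

Let $\hat{\mathbf d}^u_k$ and $\mathbf P_k>0$ be the attack estimate and its error covariance from the correctly initialized minimum-variance unbiased filter [9], which is CARE without its projection step. The errors of this filter obey a linear recursion driven only by the noises. Hence the vectors

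$$\mathbf z_k=\mathbf P_k^{-1/2}(\hat{\mathbf d}^u_k-\mathbf d_k)$$

are jointly Gaussian, each with law $N(0,\mathbf I_p)$. We put $\boldsymbol\delta_k=\mathbf P_k^{-1/2}\mathbf d_k$.

**Problem statement.** Determine when the accumulated test retains the error rates of the single-sample test for every system (1).

## 3. Detector Design

### 3.1 Detector Statement

For $\phi\in(0,1)$, the detector is

$$S_k=\phi S_{k-1}+(\hat{\mathbf d}^u_k)^\top\mathbf P_k^{-1}\hat{\mathbf d}^u_k,\quad S_0=0,\qquad\text{alarm if } S_k>\frac{\tau}{1-\phi}. \tag{2}$$

In the *projected detector*, $\hat{\mathbf d}^u_k$ is replaced by its projection, in the metric $\mathbf P_k^{-1}$, onto a closed convex set containing $0$.

**Remark 1.** The projected covariance of [1] is singular whenever a constraint is active, so we normalize by $\mathbf P_k$ in both detectors. The projection is nonexpansive and fixes $0$. Therefore every alarm of the projected detector is an alarm of (2).

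### 3.2 Reduction to a Quadratic Form

Let $\mathcal Q(p,\nu)$ be the class of variables distributed as

$$Q=\sum_{j=1}^N\big(\sqrt{\lambda_j}\,g_j+\sqrt{\nu_j}\big)^2,\qquad 0\le\lambda_j\le1,\quad\sum_j\lambda_j=p,\quad\sum_j\nu_j=\nu,$$

where $N$ is arbitrary and the $g_j$ are independent standard normals. Such a variable has mean $p+\nu$ and exponent

$$L_Q(s)=\sum_j\Big[\tfrac12\log(1+2\lambda_js)+\nu_js\,\ell_{\lambda_j}\Big]. \tag{3}$$

For a fixed time $k$, define

$$\omega_i=\frac{(1-\phi)\phi^{k-i}}{1-\phi^k},\qquad\tau_k=\frac\tau{1-\phi^k},\qquad\bar\nu_k=\sum_{i=1}^k\omega_i\|\boldsymbol\delta_i\|^2 .$$

**Lemma 2.** *Detector (2) raises an alarm at time $k$ exactly when $Q_k=\sum_{i=1}^k\omega_i\|\mathbf z_i+\boldsymbol\delta_i\|^2$ exceeds $\tau_k$. Moreover, $Q_k\in\mathcal Q(p,\bar\nu_k)$.*

**Proof:** The first statement is a rescaling of (2). Since $\sum\omega_i=1$, the covariance of the stacked Gaussian vector $(\sqrt{\omega_i}\mathbf z_i)_i$ has trace $p$. For a stacked unit vector $(\mathbf a_i)_i$, the standard deviation of $\sum\sqrt{\omega_i}\mathbf a_i^\top\mathbf z_i$ is at most $\sum\sqrt{\omega_i}\|\mathbf a_i\|\le1$. So all eigenvalues are at most 1, and diagonalizing gives the result. ∎

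## 4. False Alarm and False Negative Analysis

### 4.1 False Alarm Analysis

For $m,t>0$, let $T_m(t)=\mathbb P(\chi^2_m>mt)$. We first define the critical levels.

**Lemma 3.** *The equation $T_p(t)=T_{p+1}(t)$ has a unique positive root $t_p$. If $t<t_p$, then $T_{p+1}(t)>T_p(t)$. If $t\ge t_p$, then $T_m(t)\le T_p(t)$ for all integers $m\ge p$. The levels $\alpha_p=T_p(t_p)$ increase strictly with $p$.*

**Proof:** Let $\gamma(u)=u-1-\log u$. The density of $\chi^2_m/m$ is proportional to $e^{-m\gamma(u)/2}/u$. The density for $p+1$ minus that for $p$ therefore has signs $-,+,-$. So $T_{p+1}-T_p$ is first positive and then negative, with a single root.

Let $u_-(r)<1<u_+(r)$ solve $\gamma(u)=r$. For $\beta\in(0,1)$, the difference $T_m(t)-\beta$ is a positive multiple of

$$\int_0^\infty e^{-mr/2}\left[\frac{\mathbf 1_{u_+>t}-\beta}{u_+-1}+\frac{\mathbf 1_{u_->t}-\beta}{1-u_-}\right]dr .$$

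Since $\gamma(1/u)<\gamma(u)$ for $u>1$, we have $u_+u_-<1$, and thus

$$\frac{d}{dr}\log\frac{u_+-1}{1-u_-}=\frac{u_+}{(u_+-1)^2}-\frac{u_-}{(1-u_-)^2}>0 .$$

For $r>\gamma(t)$ the bracket can therefore change sign only from $+$ to $-$. For $r<\gamma(t)$ it is positive if $t<1$ and negative if $t>1$. By (A1), the map $m\mapsto T_m(t)$ takes each value at most once if $t\le1$, and at most twice if $t>1$.

This map tends to $0$ as $m\to0$. For $t\le1$ it is thus strictly increasing, so $t_p>1$. For $t>1$ it also tends to $0$ as $m\to\infty$, so it strictly increases and then strictly decreases. If $t\ge t_p$, its peak lies before $p+1$, which proves the inequality for all $m\ge p$. In particular $T_{p+2}(t_p)<T_{p+1}(t_p)$. Hence $t_{p+1}<t_p$ and $\alpha_{p+1}>T_{p+1}(t_p)=\alpha_p$. ∎

Numerically, $\alpha_1\approx0.215$ and $\alpha_2\approx0.273$.

**Theorem 4.** *For every integer $p\ge1$, every $Q\in\mathcal Q(p,0)$ and every $x>0$,*

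$$\mathbb P(Q>x)\le\sup_{m\in\mathbb N,\ m\ge p}T_m(x/p).$$

**Proof:** Fix $N$ and maximize the continuous function $H(\lambda)=\mathbb P(Q>x)$ over the compact set of allowed weights. Delete the zero weights of a maximizer. It suffices to show that the remaining weights are equal, since then $Q=\frac pm\chi^2_m$ with $m\ge p$.

For $c>0$, let $\psi(c)>0$ be the density of $Q+c\chi^2_2$ at $x$. Write $\psi[a,b]$ for its divided difference, with $\psi[a,a]=\psi'(a)$. The divided difference of $c\mapsto\ell_c$ is $-2s\ell_a\ell_b$. Differentiating the transform $(1-e^{-L_Q})/s$ of the tail therefore gives

$$\partial_jH=\psi(\lambda_j),\qquad\partial_i\partial_jH=\big(\tfrac12+\mathbf 1_{i=j}\big)\,\psi[\lambda_i,\lambda_j]. \tag{4}$$

Suppose that the smallest weight $a$ is less than the largest weight $b$.

**Claim 5.** *The weight $a$ occurs once, and the other $m\ge1$ weights equal $b<1$. Moreover, $\psi(a)=\psi(b)$ and $\psi'(a)>0$.*

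*Proof:* The density $f$ of $Q$ is unimodal by (A2), and

$$\psi(c)-\psi(a)=\frac1{2c}\int_0^\infty\big(f(x-v)-\psi(a)\big)e^{-v/(2c)}\,dv .$$

By (A1), this function of $c$ has at most two zeros, counted with multiplicity. It is negative for large $c$.

Moving weight from $b$ to $a$ is feasible, so $\psi(a)\le\psi(b)$. The zeros are therefore $a$ and one number $b'\ge b$. Both are simple, and $\psi'(a)>0$.

If $a$ occurred twice, separating the two copies would have first derivative $0$ and second derivative $2\psi'(a)>0$ by (4), contradicting maximality. Any other weight $\lambda_j<1$ satisfies $\psi(\lambda_j)=\psi(a)$, so $\lambda_j=b'=b$. Thus all other weights equal $b$. Finally, $b=1$ would make $a=p-m$ an integer. □

Now increase $a$ at rate $1$ and decrease each $b$ at rate $1/m$. By (4), the first derivative of $H$ vanishes, and twice the second derivative equals

$$3\psi'(a)+\frac{m+2}m\psi'(b). \tag{5}$$

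**Claim 6.** *The quantity (5) is positive.*

*Proof:* Dividing $Q$ and $x$ by $b$ does not affect the sign, so take $b=1$. Let $h_{ij}$ be the density of $a\chi^2_{1+2i}+\chi^2_{m+2j}$ at $x$, divided by $\psi(a)$. Partial fractions and differentiation of the Laplace transform give, respectively,

$$(1-a)h_{i+1,j+1}=h_{i,j+1}-a\,h_{i+1,j}, \tag{6}$$

$$x\,h_{ij}=a(1+2i)h_{i+1,j}+(m+2j)h_{i,j+1}. \tag{7}$$

We have $h_{10}=h_{01}=1$, so $h_{11}=1$. Put $h_{21}=1-u$ and $h_{12}=1-v$. Then (6) yields

$$h_{20}=1+\frac{(1-a)u}a,\qquad h_{02}=1-(1-a)v,\qquad h_{22}=1-\frac{v-au}{1-a}.$$

Since $c\,\partial_c\ell_c=\ell_c^2-\ell_c$,

$$\psi'(a)=\psi(a)\frac{(1-a)u}{a^2},\qquad\psi'(1)=-\psi(a)(1-a)v .$$

In particular $u>0$. Equation (7) at $(1,0)$ and $(0,1)$ gives

$$x=m+3a+3(1-a)u,\qquad 3u+(m+2)v=2 .$$

So (5) has the sign of $3u(m+a^2)-2a^2$.

The function $t\mapsto e^{-t/(2a)}f_{m+2,0}(x-t)$ is log-concave. Applying (A3) at $q=\frac32,\frac52,\frac72$ gives $h_{11}h_{31}\le h_{21}^2$. By (7) at $(2,1)$,

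$$x(1-u)\le5a(1-u)^2+(m+2)h_{22}.$$

Substituting for $x$, $h_{22}$ and $v$, and multiplying by $1-a$, we obtain

$$2a^2\le u\big[m+a+4a^2+u(3+2a)(1-a)\big].$$

Suppose $3u(m+a^2)\le2a^2$. Then $u<1/3$, so the bracket is less than

$$m+a+4a^2+(2+a)(1-a)=m+2+3a^2\le3(m+a^2).$$

This gives $2a^2<3u(m+a^2)$, a contradiction. □

Claim 6 contradicts maximality, so the positive weights are equal. ∎

**Theorem 7.** *Suppose there is no attack. For every system (1) and every $\phi$, detector (2) and the projected detector satisfy*

$$\mathbb P(\text{alarm at time }k)\le\sup_{m\in\mathbb N,\ m\ge p}T_m(\tau/p). \tag{8}$$

*If $\alpha\le\alpha_p$, the right side equals $\alpha$, and*

$$\mathbb P(\text{no alarm at times }1,\dots,K)\ge(1-\alpha)^K .$$

*In that case the mean time to the first false alarm is at least $1/\alpha$.*

**Proof:** By Remark 1 it suffices to treat (2). Since $\tau_k\ge\tau$, Lemma 2 and Theorem 4 give (8). The condition $\alpha\le\alpha_p$ means $\tau/p\ge t_p$, so Lemma 3 evaluates the supremum. Each no-alarm event is a symmetric convex set in $(\mathbf z_1,\dots,\mathbf z_K)$, and (A4) gives the product bound. Summing it over $K\ge0$ bounds the mean time. ∎

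### 4.2 False Negative Analysis

Noncentral forms need not be unimodal, so a different argument is needed. We will deform $Q$ into $\chi^2_{p,\nu}$ and express the change in its distribution function through second derivatives of auxiliary distribution functions. The next lemma is a criterion for these to be convex.

Let $\mathcal D=\{\zeta:|\zeta|>1,\ \operatorname{Im}\zeta>0\}$, where $\zeta=1+2s$ is now complex. With $\mu=\kappa/2-1>0$ and $z=\sqrt{\nu t}$, the formula $f_{\kappa,\nu}(t)\propto e^{-t/2}t^{\mu/2}I_\mu(z)$ and Bessel's equation give

$$2t\,\frac{f'_{\kappa,\nu}(t)}{f_{\kappa,\nu}(t)}=R(z)-t,\qquad R(z)=2\mu+\frac{zI_{\mu+1}(z)}{I_\mu(z)},\qquad zR'=z^2+2\mu R-R^2. \tag{9}$$

**Lemma 8.** *Let $V$ be $\chi^2_3$ or $\chi^2_{7/3,\,1}$, and let $x>0$. Suppose that $X\ge0$, that $L_X$ extends holomorphically to $\mathbb C\setminus(-\infty,-\frac12]$, and that*

$$\operatorname{Im}L_X\ge\operatorname{Im}\big(L_V+xs/\zeta\big)\quad\text{for }\zeta\in\mathcal D. \tag{10}$$

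*Then the distribution function of $X$ is convex on $(-\infty,x)$.*

**Proof:** Let $C_t=\chi^2_{0,t}$, the compound Poisson variable with exponent $ts/\zeta$. For $h\in L^1(0,\infty)$, extended by zero, put

$$\mathcal Kh(t)=\mathbb E[h(t-C_t)].$$

**Claim 9.** *The density $f_V$ satisfies $\mathcal K(f_V')\ge0$.*

*Proof:* The variable $V$ has more than two degrees of freedom, so $f_V$ is absolutely continuous on $\mathbb R$. Hence $\mathcal K(f_V')(t)$ is the derivative at $t$ of the density of $V+C_t$. By (9), it suffices to show $R>t$.

For $V=\chi^2_3$ we have $z=t$ and $R=z\coth z>t$.

For $V=\chi^2_{7/3,1}$ we have $\mu=1/6$ and $z^2=t^2+t$. The Bessel recurrence gives

$$\frac{zI_{\mu+1}}{I_\mu}\ge\frac{z^2}{2\mu+2+z^2/(2\mu+4)} .$$

For $t\le1$ the denominator is less than $3$, so $R>(1+t+t^2)/3\ge t$. At a first $t>1$ with $R=t$, equation (9) would give

$$\frac{dR}{dt}=\frac{2(2t+1)}{3(t+1)}>1,$$

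which is impossible when $R-t$ reaches zero from above. □

**Claim 10.** *Let $A(s)=s-s/\zeta=\frac12(\zeta+\zeta^{-1})-1$, and let $\hat h$ be the Laplace transform of $h$. For $s>0$ and $a=A(s)$,*

$$\int_0^\infty e^{-at}\,\mathcal Kh(t)\,dt=\frac{\hat h(s)}{A'(s)} .$$

*Proof:* This is the known resolvent formula for the spectrally negative Lévy process $t-C_t$ [10, Ch. 8]. To verify it, take $h\in C_c^\infty(0,\infty)$. Fourier inversion gives

$$\mathcal Kh(t)=\frac1{2\pi i}\int_{i\mathbb R}\hat h(\sigma)e^{tA(\sigma)}\,d\sigma,$$

and $\operatorname{Re}A\le0$ on this axis. Integrating against $e^{-at}$ replaces the exponential by $1/(a-A(\sigma))$. Close the contour to the right, where the only pole is $\sigma=s$. Both sides of the claim integrate $h$ against positive measures, so the identity extends to $L^1$. □

Adding $\varepsilon\chi^2_6$ to $X$, with $0<\varepsilon\le1$, preserves the hypotheses, and convexity passes to the limit $\varepsilon\to0$. So we may assume that $f_X'$ is bounded, continuous and integrable on $\mathbb R$. Since $\operatorname{Im}(s/\zeta)>0$ on $\mathcal D$, condition (10) also holds for every smaller $x$. It therefore suffices to prove $f_X'(x)\ge0$.

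The map $\zeta\mapsto a$ is conformal from $\{|\zeta|>1\}\setminus(-\infty,-1)$ onto $\mathbb C\setminus(-\infty,0]$, and sends $\mathcal D$ onto the upper half-plane. Regard

$$B=L_X-L_V-xs/\zeta$$

as a function of $a$. By (10) and (A5), $e^{-B(a)}$ is the Laplace transform of a probability measure.

Let $\rho$ be the convolution inverse of the law of $C_x$. It is the finite signed measure on $[0,\infty)$ with transform $e^{xs/\zeta}=e^{x/2}e^{-x\ell_1/2}$. For $h=f_X'*\rho$,

$$\hat h(s)=s\,e^{-L_X+xs/\zeta}=e^{-B}\,\widehat{f_V'}(s).$$

By Claim 10 and uniqueness of Laplace transforms, $\mathcal Kh$ equals almost everywhere the convolution of $\mathcal K(f_V')$ with a probability measure. Since $\mathcal Kh$ is continuous, Claim 9 shows that it is nonnegative. Finally, $\mathcal Kh(x)=f_X'(x)$ by the choice of $\rho$. ∎

The next lemma describes the effect of exchanging a weight $\lambda<1$ for $\lambda$ degrees of freedom at weight 1.

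**Lemma 11.** *For $0<\lambda<1$ there is a variable $Y_\lambda\ge0$ such that*

$$\frac{\log(1+2\lambda s)}{2\lambda}-\frac{\log\zeta}2=(1-\lambda)s^2\,\mathbb E[e^{-sY_\lambda}]. \tag{11}$$

*Its exponent is holomorphic on $\mathbb C\setminus(-\infty,-\frac12]$, and $\operatorname{Im}L_{Y_\lambda}\ge\frac23\arg\zeta$ on $\mathcal D$.*

**Proof:** Write the left side of (11) as $sJ$. With $q(u)=\lambda^{-1}\mathbf 1_{u<\lambda}-1$, which has integral zero on $[0,1]$,

$$J=\int_0^1q(u)\ell_u\,du=2s\,\ell_\lambda\int_0^1(\lambda-u)q(u)\ell_u\,du .$$

The function $2(\lambda-u)q(u)/(1-\lambda)$ is a probability density. If $U$ has this density, then $Y_\lambda=\lambda\chi^2_2+U\chi^2_2$, with all three variables independent, satisfies (11).

The function $\mathbb E[\ell_U]$ is positive on $(-\frac12,\infty)$ and maps the upper half-plane into the lower one. This gives the holomorphic extension, and shows that $\Theta=\operatorname{Im}L_{Y_\lambda}$ satisfies $\arg(1+2\lambda s)\le\Theta\le2\pi$ on $\mathcal D$.

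Put $\theta=\arg\zeta$. The function $\Theta-\frac23\theta$ is bounded and harmonic. By the maximum principle, it suffices to show that it is nonnegative at all but finitely many boundary points. It vanishes for real $\zeta>1$.

On the rest of the boundary $\arg s=(\pi+\theta)/2$, so $e^{i\theta/6}J$ has argument $\frac\pi2+\frac23\theta-\Theta$. If $0\le\Theta<\frac23\theta$, this argument lies in $(\frac\pi2,\frac{7\pi}6]$. Hence it is enough to verify

$$\operatorname{Re}(e^{i\theta/6}J)\ge0. \tag{12}$$

*The ray $\zeta=-r$, $r>1$.* If $\lambda(1+r)>1$, then $\Theta\ge\pi$ and nothing more is needed. If $\lambda(1+r)<1$, then

$$(1+r)J=\log r-\lambda^{-1}\log\big(1-\lambda(1+r)\big)+i\pi .$$

The real part exceeds $2$, and (12) follows from $\sqrt3>\pi/2$.

*The arc $\zeta=e^{i\theta}$, $0<\theta<\pi$.* As $u$ runs over $[0,1]$, the angle $\beta=\arg(1+2us)$ increases from $0$ to $\theta$, and

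$$G(u):=\operatorname{Re}(e^{i\theta/6}\ell_u)=\frac{\cos(\beta-\theta/2)\cos(\beta-\theta/6)}{\cos(\theta/2)} .$$

This is positive on an interval and log-concave in $\beta$ there, so its positive superlevel sets are intervals. Its mean is

$$\bar G=\int_0^1G(u)\,du=\operatorname{Re}\frac{e^{i\theta/6}\log\zeta}{\zeta-1}=\frac{\theta\cos(\theta/3)}{2\sin(\theta/2)}>0 .$$

With $v=\theta/3$, the inequality $G(0)=\cos(\theta/6)\ge\bar G$ is Huygens' inequality $2\sin v+\tan v\ge3v$. It holds because $2\cos v+\sec^2v\ge3$.

Thus $G-\bar G$ is first nonnegative and then negative, with integral zero. Consequently

$$\operatorname{Re}(e^{i\theta/6}J)=\frac1\lambda\int_0^\lambda\big(G(u)-\bar G\big)\,du\ge0 .\qquad∎$$

**Theorem 12.** *For every integer $p\ge1$, every $\nu\ge0$ and every $Q\in\mathcal Q(p,\nu)$,*

$$\mathbb P(Q\le x)\le\mathbb P(\chi^2_{p,\nu}\le x)\qquad\text{whenever } x\le\nu+\max(p-2,0).$$

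**Proof:** Call $W\ge0$ *admissible* if $L_W=\int_{[0,1]}s\ell_u\,\Lambda(du)$ for a finite positive measure $\Lambda$. Then $\mathbb E[W]=\Lambda([0,1])$. Since $\frac12\log(1+2\lambda s)=\int_0^\lambda s\ell_u\,du$, every nonnegative combination of the individual terms in (3) is an admissible exponent.

On $\mathcal D$ we have $|1+2us|\le|\zeta|$ for $u\in[0,1]$. Since $\operatorname{Im}(s\ell_u)=\operatorname{Im}s/|1+2us|^2$, it follows that

$$\operatorname{Im}L_W\ge\mathbb E[W]\operatorname{Im}(s/\zeta).$$

Lemmas 8 and 11, together with $\frac12+\frac23=\frac76$, now give two facts about admissible $W$:

- **(a)** The distribution function of $\chi^2_3+W$ is convex below $\mathbb E[W]$.
- **(b)** The distribution function of $\chi^2_1+Y_\lambda+W$ is convex below $\mathbb E[W]-1$.

Let $\lambda_1$ be the largest weight. We deform $Q$ in three stages, keeping its mean equal to $p+\nu$. Write $Q^t$ for the current variable and $\dot L$ for the derivative of its exponent.

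*Stage 1.* Move all the $\nu_j$ linearly to the first coordinate. By (3),

$$-\dot L=s^2\sum_{j\ge2}2|\dot\nu_j|(\lambda_1-\lambda_j)\,\ell_{\lambda_1}\ell_{\lambda_j}.$$

*Stage 2.* Increase $\lambda_1$ to $1$, and decrease the other weights proportionally so that the sum stays $p$. Then

$$-\dot L=s^2\Big[2\nu\dot\lambda_1\ell_{\lambda_1}^2+\sum_{j\ge2}2|\dot\lambda_j|(\lambda_1-\lambda_j)\,\ell_{\lambda_1}\ell_{\lambda_j}\Big].$$

In both stages, $s^{-2}\partial_te^{-L}$ is a nonnegative combination of the transforms of the variables $Q^t+\lambda_1\chi^2_2+\lambda_j\chi^2_2$. Each of these has the law of $\lambda_1(\chi^2_3+W)$, with $W$ admissible and $\lambda_1\mathbb E[W]\ge p+\nu-1$. By (a), its distribution function is convex below $p+\nu-1$.

*Stage 3.* The variable is now $\chi^2_{1,\nu}+\sum_{j\ge2}\lambda_jg_j^2$, with $\sum_{j\ge2}\lambda_j=p-1$. If $p=1$, the deformation is complete. Otherwise, interpolate linearly between its exponent and that of $\chi^2_{p,\nu}$. By (11),

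$$-\dot L=s^2\sum_{j:\,0<\lambda_j<1}\lambda_j(1-\lambda_j)\,\mathbb E\big[e^{-sY_{\lambda_j}}\big].$$

Throughout this stage $Q^t$ has the law of $\chi^2_1+W$, with $W$ admissible of mean $p+\nu-1$. By (b), the distribution function of $Q^t+Y_{\lambda_j}$ is convex below $p+\nu-2$.

Integrating over the three stages gives

$$\mathbb E\big[e^{-s\chi^2_{p,\nu}}\big]-\mathbb E\big[e^{-sQ}\big]=s^2\int e^{-sv}\,M(dv),$$

where $M$ is a finite positive measure and $x\mapsto M([0,x])$ is convex below $p+\nu-\min(p,2)$. By Laplace inversion, the second derivative of this function is $\mathbb P(\chi^2_{p,\nu}\le x)-\mathbb P(Q\le x)$. This difference is continuous, so it is nonnegative up to and including the endpoint. ∎

**Theorem 13.** *For every system (1), every $\phi$ and every deterministic attack with $\bar\nu_k\ge\tau_k-\max(p-2,0)$, the unprojected detector (2) satisfies*

$$\mathbb P(\text{no alarm at time }k)\le\mathbb P\big(\chi^2_{p,\bar\nu_k}\le\tau_k\big). \tag{13}$$

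**Proof:** Combine Lemma 2 and Theorem 12. ∎

**Remark 14.** The false negative analysis in [1] assumes $\|\boldsymbol\delta_i\|^2>\tau$. Suppose $\|\boldsymbol\delta_i\|^2\ge\nu>\tau$ for all $i$. Since $\tau_k\to\tau$, Theorem 13 applies for all large $k$. The limit superior of the false negative probability is then at most the single-sample value $\mathbb P(\chi^2_{p,\nu}\le\tau)$.

### 4.3 Tightness

**Proposition 15.** *The following hold for detector (2), even among exponentially stable systems with positive definite noise covariances.*

1. *For every $\phi$, the supremum of the false alarm probability over systems and times is at least $\alpha$. The supremum over systems, times and $\phi$ equals the right side of (8).*
2. *If $\alpha>\alpha_p$ and $\phi>p/(p+1)$, some system has false alarm probability greater than $\alpha$ at some time.*
3. *For each $k$, $\phi$ and $\bar\nu_k$, the right side of (13) is a limit of false negative probabilities.*
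4. *If $k\ge2$ and $0<\nu\le\tau_k-p$, then (13) fails for some system and some attack with $\|\boldsymbol\delta_i\|^2=\nu$ for all $i$.*

**Proof:** Take the state $(\boldsymbol\xi,\mathbf b)\in\mathbb R^p\times\mathbb R^m$, matrices $\mathbf V_i$ with orthonormal rows, and

$$\boldsymbol\xi_{i+1}=\mathbf V_i\mathbf b_i+\mathbf d_i+\mathbf w_i^\xi,\qquad\mathbf b_{i+1}=\sqrt{1-\varepsilon}\,\mathbf b_i+\mathbf w^b_i,\qquad\mathbf y_i=\boldsymbol\xi_i+\mathbf v_i .$$

Let all noises have covariance $\varepsilon\mathbf I$, and let $\mathbf b_0\sim N(0,\mathbf I)$. The attack estimate absorbs the whole measurement residual, so the estimate of $\mathbf b_i$ remains zero. Thus $\hat{\mathbf d}^u_i=\mathbf y_{i+1}$ and $\mathbf P_i=(1+2\varepsilon)\mathbf I$. As $\varepsilon\to0$, the vectors $(\mathbf z_i)_{i\le k}$ converge in law to $(\mathbf V_i\mathbf b_0)_{i\le k}$. We may therefore work in this limit.

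(1) With $\mathbf V_i=\mathbf I_p$ we get $Q_k\sim\chi^2_p$, and $\tau_k\to\tau$. For general $m\ge p$, let $\mathbf V_i$ select the coordinates $i,\dots,i+p-1$ modulo $m$. Letting $k\to\infty$ and then $\phi\to1$ gives $\frac pm\chi^2_m$.

(2) For large $k$, every $\omega_i$ is at most $1/(p+1)$. By (A6) there are unit vectors $\mathbf e_i\in\mathbb R^{p+1}$ with $\sum\omega_i\mathbf e_i\mathbf e_i^\top=\mathbf I/(p+1)$. Let the rows of $\mathbf V_i$ span $\mathbf e_i^\perp$. Then $Q_k\sim\frac p{p+1}\chi^2_{p+1}$. The alarm probability tends to $T_{p+1}(\tau/p)$, which exceeds $\alpha$ by Lemma 3.

(3) Take $\mathbf V_i=\mathbf I_p$ and a constant attack.

(4) Take $\mathbf V_i=\mathbf I_p$ and a constant attack, with its sign reversed at $i=1$. Then $Q_k\sim\chi^2_{p,\nu-\eta}+\eta$, where $\eta=4\omega_1(1-\omega_1)\nu\in(0,\nu)$. For $0\le r\le\eta$,

$$\frac d{dr}\mathbb P\big(\chi^2_{p,\nu-r}\le\tau_k-r\big)=-2f'_{p+2,\nu-r}(t),\qquad t=\tau_k-r .$$

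In (9) we have $R'>0$, because the power series of $I_\mu$ makes $\log I_\mu$ strictly convex in $\log z$. With $\mu=p/2$ this gives

$$R^2-pR<z^2=(\nu-r)t\le t^2-pt .$$

Both $R$ and $t$ exceed $p$, so $R<t$. The derivative above is therefore positive, and (13) fails. ∎

## 5. Illustrative Example

The vehicle example of [1] uses $p=2$, $\alpha=0.01$ and $\phi=0.15$, so $\tau\approx9.21$. By Theorem 7, this setting gives a false alarm probability of at most $0.01$ for every system (1), and a mean time to false alarm of at least 100 samples. Proposition 15(1), applied at a larger level, shows that no smaller threshold gives the first guarantee.

Suppose instead that the threshold is tuned for independent samples. Conditioning on all terms except the newest gives

$$\mathbb P\big((1-\phi)S_k>x\big)\le e^{-x/(2(1-\phi))}\prod_{i\ge1}(1-\phi^i)^{-1}.$$

The table shows the resulting replacement for $\tau$, and its effect on the slow-mode systems of Proposition 15.

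| $\phi$ | Threshold for level $0.01$ under independence | Worst-case false alarm probability with that threshold |
|---|---|---|
| $0.15$ | at most $8.16$ | more than $0.016$ |
| $0.5$ | at most $5.85$ | more than $0.053$ |

## 6. Conclusion

For linear Gaussian systems, summing discounted χ² thresholds preserves the significance level for all plants and forgetting rates exactly when $\alpha\le\alpha_p$. For unprojected estimates, accumulation also preserves the single-sample false negative bound once $\bar\nu_k\ge\tau_k-\max(p-2,0)$. It can fail to do so when $0<\bar\nu_k\le\tau_k-p$.

We have not determined the exact boundary between these two energies, or the critical level for a fixed $\phi\le p/(p+1)$. Feeding a state projection back into the filter destroys Gaussianity and lies outside these results.

## Appendix. Cited Theorems

- **(A1)** [11, Part V] If $h$ is not almost everywhere zero and has at most $n$ sign changes on $(0,\infty)$, then its Laplace transform has at most $n$ real zeros, counted with multiplicity, in its open interval of convergence.
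- **(A2)** [12] Self-decomposable laws are unimodal. This includes finite sums of independent gamma variables.
- **(A3)** [13] If $h\ge0$ is integrable and log-concave on $(0,\infty)$, then $q\mapsto\Gamma(q)^{-1}\int_0^\infty t^{q-1}h(t)\,dt$ is log-concave for $q>0$.
- **(A4)** [14] A centered Gaussian measure $\gamma$ satisfies $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for closed convex sets $K,K'$ symmetric about the origin.
- **(A5)** [15, Chs. 3 and 6] Let $B$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$, with $B(0+)=0$ and $\operatorname{Im}B\ge0$ in the upper half-plane. Then $B$ is a complete Bernstein function, and $e^{-B}$ is the Laplace transform of a probability measure on $[0,\infty)$.
- **(A6)** [16] Any numbers in $[0,1]$ with integer sum $n$ form the diagonal of a real orthogonal projection of rank $n$.
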